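# Crossings of Gallager's $E_0$ Curves for Binary-Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a binary-input discrete memoryless channel $V$, and evaluate Gallager's function $E_0$ under the uniform input distribution. We ask how many times the $E_0(\rho)$ curve of another such channel, with any number of outputs, can meet that of $V$ in $0<\rho\le r$ without coinciding with it. If some but not all outputs of $V$ identify the input with certainty, as for a nontrivial erasure channel, the maximum is $(2\ln 2/\pi^2+o(1))\,r\ln^2 r$ as $r\to\infty$. For every other $V$, including every binary symmetric channel, it is bounded by a constant depending only on $V$. The same laws count the crossings of the uniform-input random coding exponents for list size $r$.

## I. Introduction

Capacity ranks channels on a single scale, whereas error exponents do not: one channel may be the more reliable at one rate and the less reliable at another. Gallager's function $E_0(\rho,W)$ records this information [1]. Its restriction to $[0,1]$ gives the random coding exponent, and its restriction to $[0,r]$ gives the corresponding exponent for lists of size $r$. Two channels exchange ranks when their $E_0$ curves cross.

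For binary-input discrete memoryless channels (B-DMCs) with uniform inputs, the known results limit such exchanges. Guillén i Fàbregas, Land and Martinez [2] showed that the curves of the binary erasure channel (BEC) and the binary symmetric channel (BSC) enclose those of all symmetric channels of the same capacity. Alsan [3] treated curves through an arbitrary common point. Part 1 of her Theorem 1 implies that a different curve meets that of a BEC or a BSC at most once in $(0,3]$. She also observed that a BEC and a BSC can meet twice in $(1,\infty)$. Sakai and Iwata [4] obtained sharp bounds between two Rényi orders for larger alphabets. These results leave open how many crossings become possible as $\rho$ grows.

In this paper we count them, for an arbitrary fixed B-DMC $V$ against all other B-DMCs. It is not obvious that the maximum is finite. Kuperberg's theorem on the linear independence of $p$-norms [5] decides when two curves coincide, and fewnomial theory [6] bounds the number of intersections in terms of the sizes of both output alphabets. Here, however, the competing channel may have arbitrarily many outputs.

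We find two behaviors. If some but not all outputs of $V$ reveal the input, the maximum number of intersections in $(0,r]$ is asymptotic to $(2\ln 2/\pi^2)\,r\ln^2 r$, whatever the transition probabilities. Otherwise it is bounded in $r$. Thus the BEC and the BSC, which play parallel roles in [2] and [3], fall on opposite sides.

The closest counting result we know concerns unit-variance Gaussian mixtures with means in $[-A,A]$. Their maximum number of modes is $\Theta(A^2)$, by a complex-analytic upper bound [7] and an explicit construction [8]. Our proof borrows three classical ideas: Markov–Krein quadrature [9], Carleman's method of counting zeros in a half-plane [10], and the Mhaskar–Saff principle that a weighted polynomial is small outside a certain interval [11].

Section II sets up a representation of the difference of two curves. Section III states the theorem and its corollaries, lists four lemmas, and proves the theorem. Section IV concludes, and the Appendices prove the four lemmas.

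## II. Preliminaries

### A. Definition of $E_0$ and the Crossing Number

Logarithms are natural, and $a=\log 2$. A B-DMC has input alphabet $\{0,1\}$ and a finite output alphabet, from which outputs that never occur are deleted. Throughout,
$$E_0(\rho,W)=-\log\sum_y\Big[\tfrac12W(y|0)^{\frac1{1+\rho}}+\tfrac12W(y|1)^{\frac1{1+\rho}}\Big]^{1+\rho}.$$
This function is nondecreasing and concave for $\rho\ge0$ [1, Theorem 5.6.3].

**Definition 1.** An output $y$ of $V$ is *revealing* if $V(y|0)V(y|1)=0$. The channel is *partially revealing* if it has both revealing and non-revealing outputs.

Nontrivial BECs and Z-channels are partially revealing. No BSC is.

**Definition 2.** The *crossing number* $N_V(r)$ is the supremum of
$$\#\{\rho\in(0,r]:E_0(\rho,W)=E_0(\rho,V)\}$$
over all B-DMCs $W$ whose $E_0$ curve is not identical to that of $V$.

We say that a function has $n$ *sign changes* if it takes nonzero values of alternating signs at $n+1$ increasing points.

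### B. A Representation of the Difference of Two Curves

We use a reweighting of the Arıkan–Telatar representation described in [3]. For each output, put $m_y=\max_xW(y|x)$ and $\xi_y=\min_xW(y|x)/m_y$. The measure $\mu_W=\sum_ym_y\delta_{\xi_y}$ on $[0,1]$ satisfies
$$\int(1+\xi)\,d\mu_W=2.\tag{1}$$
Conversely, every finitely supported nonnegative measure satisfying (1) comes from a symmetric B-DMC. An atom of mass $m$ at $\xi$ is realized by two outputs with likelihood pairs $(m/2,m\xi/2)$ and $(m\xi/2,m/2)$.

Let $p=1/(1+\rho)$ and
$$K(p,\xi)=(1+\xi^p)^{1/p},\qquad f(p,\xi)=K(p,\xi)-1-\xi .$$
With $\nu=\mu_W-\mu_V$, we have
$$G(p):=\int f(p,\xi)\,d\nu(\xi)=2^{1/p}\big(e^{-E_0(\rho,W)}-e^{-E_0(\rho,V)}\big).\tag{2}$$
We therefore count the zeros of $G$ in $[1/S,1)$, where $S=1+r$.

As a function of $\xi$, $f$ satisfies $f(0)=0$, $f(1)=2f'(1)$ and $-f''=(1-p)\kappa(p,\cdot)$, where
$$\kappa(p,t)=t^{p-2}(1+t^p)^{1/p-2}.$$
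The Green function for these boundary conditions is $\min(\xi,t)+\xi t$. Hence
$$H(p):=\frac{G(p)}{1-p}=\int_0^1\kappa(p,t)\Theta(t)\,dt,\qquad \Theta(t)=\int\big(\min(\xi,t)+\xi t\big)\,d\nu(\xi).\tag{3}$$
This is a form of the usual representation of divergences through Bayes risks [12].

If the curves differ, then $\Theta\not\equiv0$. We then multiply $\nu$, $G$, $H$ and $\Theta$ by a positive constant so that $\int_0^1|\Theta|\,dt=1$, and call them *normalized*.

From now on $V$ is fixed. The letter $C$ denotes constants that may depend on $V$ and on fixed parameters, but never on $W$ or $S$. Let $A$ consist of the point $1$ and the nonzero atoms of $\mu_V$, and put $\tau=\frac12\min A$.

### C. Basic Facts

A function is *completely monotone* (CM) if it is the Laplace transform, convergent for all $p>0$, of a nonnegative measure on $[0,\infty)$. Sums and products of CM functions are CM. A CM function $\phi$ is analytic for $\operatorname{Re}p>0$, where $|\phi(p)|\le\phi(\operatorname{Re}p)$.

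**Lemma 1.** For $\xi\in[0,1]$, both $K(p,\xi)-1$ and $f(p,\xi)/(1-p)$ are CM. In particular, $|K(p,\xi)|\le K(x,\xi)\le2^{1/x}$ whenever $\operatorname{Re}p\ge x>0$.

*Proof.* The case $\xi=0$ is trivial, and $\log K(p,1)=a/p$ is CM. For $\xi=e^{-L}$ with $L>0$,
$$\log K(p,\xi)=\frac1p\sum_{j\ge1}\frac{(-1)^{j-1}}je^{-jpL}=\int_0^\infty e^{-pu}\sum_{1\le j\le u/L}\frac{(-1)^{j-1}}j\,du .$$
The partial sums are nonnegative. So $\log K$ is CM, and so is $K-1=\sum_{n\ge1}(\log K)^n/n!$. The second claim follows from $f(p,\xi)=K(p,\xi)-K(1,\xi)$ and
$$\frac{e^{-pv}-e^{-v}}{1-p}=\int_0^ve^{-pu}e^{u-v}\,du.\qquad\blacksquare$$

Since $\nu\ge0$ on $(0,1)\setminus A$, the continuous function $\Theta$ is concave on each component of this set. Also $\Theta(0)=0$.

**Fact 1.** Normalized functions $\Theta$ and their one-sided derivatives are uniformly bounded on compact subsets of $(0,1)\setminus A$. Moreover, $\Theta\le C$ on $[0,1]$, and $\Theta(t)\ge-Ct$ on $[0,\tau]$.

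Indeed, a concave function that equals $-M$ at a point is at most $-M$ on one whole side of that point. This gives a lower bound on compact subsets. Given that bound, a large positive value anywhere would force a large integral. Concavity then gives the remaining bounds.

**Lemma 2.** Every sequence of normalized functions $\Theta_n$ has a subsequence along which $\Theta_n\,dt$ converges weakly on $[0,1]$ to a signed measure $\sigma$ such that $\int\kappa(p,t)\,d\sigma(t)\ne0$ for all large $p$.

*Proof.* By Fact 1, we may assume that $\Theta_n$ converges on $(0,1)\setminus A$ to a piecewise concave function $\Theta_\infty$, boundedly away from $A$. The positive parts converge in $L^1$. Along a further subsequence, the negative parts converge weakly to $\Theta_\infty^-\,dt+\eta$, where $\eta\ge0$ is supported on $A$. Thus $\sigma=\Theta_\infty\,dt-\eta$ has total variation $1$.

By piecewise concavity, $(0,1]$ splits into finitely many points and open intervals, on each of which $\sigma$ has one sign. Take the rightmost of these cells on which $\sigma\neq0$. For $p>2$ we have $t^{p-2}/4\le\kappa(p,t)\le t^{p-2}$.

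If the cell is a point $t_0$, it contributes at least a constant times $t_0^p$ in absolute value, and the other cells contribute $o(t_0^p)$. If it is an interval $(t_0,t_1)$, it contributes at least a constant times $t_2^p$ for some $t_2>t_0$, and the other cells contribute $O(t_0^{p-2})$. ∎

We also use the standard Laplace inversion formula.

**Fact 2.** Let $\Phi$ be analytic for $\operatorname{Re}p>0$, and suppose that for each $x>0$ we have $|\Phi(p)|\le M_x|p|^{-2}$ on $\operatorname{Re}p\ge x$. Then $\Phi$ is the Laplace transform of
$$\varphi(u)=\frac1{2\pi}\int_{\mathbb R} e^{(x+iy)u}\Phi(x+iy)\,dy .$$
This function does not depend on $x$, and $|\varphi(u)|\le M_xe^{xu}/x$.

## III. Crossing Results

Put $c^*=2\log2/\pi^2=0.1404\ldots$

**Theorem 1.** Let $V$ be a B-DMC.

*(Part 1)* If $V$ is partially revealing, then $N_V(r)$ is finite for every $r$, and
$$\lim_{r\to\infty}\frac{N_V(r)}{r\log^2r}=c^* .$$
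The limit is the same if $W$ is required to be symmetric and only sign changes of $E_0(\cdot,W)-E_0(\cdot,V)$ are counted.

*(Part 2)* If $V$ is not partially revealing, then $\sup_rN_V(r)<\infty$.

**Remark 1.** The speed of convergence in Part 1 and the bound in Part 2 may depend on $V$. Our proof uses compactness and does not estimate them.

**Remark 2.** The construction for Part 1 can place all its sign changes in an arbitrarily short interval ending at $r$, with $\mu_W$ arbitrarily close to $\mu_V$ in total variation.

The first consequence is that finitely many samples identify $\mu_V$ among channels of all sizes.

**Corollary 1.** If the curve of a B-DMC $W$ agrees with that of $V$ at $N_V(r)+1$ points of $(0,r]$, then $\mu_W=\mu_V$.

*Proof.* The curves coincide, so $H\equiv0$. Lemma 2, applied to a constant sequence, shows that $\Theta\equiv0$. Then (3) gives $\nu=0$ on $(0,1]$, and (1) gives $\nu(\{0\})=0$. (This implication also follows from [5].) ∎

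The second consequence concerns the uniform-input random coding exponent for list size $r$,
$$E^{(r)}(R,W)=\max_{0\le\rho\le r}\{E_0(\rho,W)-\rho R\},\qquad R\ge0 .$$

**Corollary 2.** The maximum over B-DMCs $W$ of the number of sign changes of $E^{(r)}(\cdot,W)-E^{(r)}(\cdot,V)$ is $(c^*+o(1))\,r\log^2r$ if $V$ is partially revealing. Otherwise it is bounded in $r$.

*Proof.* Let $\Delta(\rho)$ be the difference of the $E_0$ functions, and $\Delta^*(R)$ that of the exponents.

Suppose $\Delta^*$ alternates at $R_0>\dots>R_n$. Let $\rho_i$ attain the larger of the two exponents at $R_i$. Then $\Delta(\rho_i)$ has the sign of $\Delta^*(R_i)$. Also, $\rho_i$ maximizes $\max\{E_0(\rho,W),E_0(\rho,V)\}-\rho R_i$, so it is nondecreasing in $i$. Hence $n\le N_V(r)$.

Conversely, $n$ sign changes of $\Delta$ in $(0,r]$ give $n-1$ critical points $\rho_i$ at which $\Delta$ alternates. Let $R_i$ be the common slope of the two curves there. By concavity, the $R_i$ are monotone and $\Delta^*(R_i)=\Delta(\rho_i)$. So $\Delta^*$ has at least $n-2$ sign changes. ∎

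### A. Laplace Transform Lemmas

The following four lemmas are proved in the Appendices. The first two give the upper bound in Part 1. For $b>0$, let
$$\phi_b(p)=\int_0^\infty e^{-pu+2\sqrt{bu}}\,du .$$

**Lemma 3.** For every $b>a$ there is an $\epsilon>0$, depending only on $V$ and $b$, such that $\phi_b+\epsilon p^{-5}G$ and $\phi_b+\epsilon p^{-5}H$ are CM for all normalized $G$ and $H$.

**Lemma 4.** Fix $b>0$, $c>2b/\pi^2$ and $p^*>1$. If a CM function $\phi$ agrees with $\phi_b$ at $cS\log^2S$ or more points of $[1/S,1]$, then
$$\phi(p^*)\ge\phi_b(p^*)-o(1)$$
as $S\to\infty$, uniformly in $\phi$.

The other two give the lower bound. Let $\omega(u)=e^{2\sqrt{au}}$.

**Lemma 5.** For $L\ge0$ there is a locally bounded function $k_L$ on $[0,\infty)$ such that
$$p\big(K(p,e^{-L})-1\big)=\log(1+e^{-pL})+\int_0^\infty e^{-pu}k_L(u)\,du,\qquad p>0 .$$
It has the following properties.

(i) For $L\ge1$, $|k_L(u)|\le C(1+u)^2\omega(u)e^{-2.1\sqrt{aL}}$, with an absolute constant $C$.

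(ii) For fixed $L\ge0$, the ratio $u^{5/4}k_L(u)/\omega(u)$ has a finite positive limit as $u\to\infty$.

**Lemma 6.** Fix $0<c<c^*$. There is a $\delta\in(0,1)$ such that the following holds for all large $S$, with $\ell=S^\delta$. Let $Q(u)=q(u)e^{-u/S}$, where $q$ is a real polynomial of degree at most $cS\log^2S$, and suppose that $\max_{u\ge0}|Q(u)|\omega(u)=1$. Then:

(i) $|Q|\omega\le e^{-\sqrt\ell}$ on $[0,\ell]$, and $|Q'(0)|\le e^{-\sqrt\ell}$;

(ii) $\int_0^\infty(1+u)^2|Q|\omega\,du\le S^{13}$;

(iii) $\int_\ell^\infty u^{-5/4}|Q|\omega\,du\ge S^{-10}$.

### B. Proof of Theorem 1

**Part 1, upper bound.** Suppose that for some $c>c^*$ there are $S_n\to\infty$ and normalized functions $G_n$ with at least $cS_n\log^2S_n$ zeros in $[1/S_n,1)$. The functions $H_n$ have the same zeros there.

Choose $b\in(a,c\pi^2/2)$. Lemmas 3 and 4 give
$$\liminf_nG_n(p)\ge0\quad\text{and}\quad\liminf_nH_n(p)\ge0\qquad\text{for every }p>1 .$$
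Since $G_n=(1-p)H_n$, it follows that $H_n(p)\to0$ for every $p>1$. As $\kappa(p,\cdot)$ is continuous on $[0,1]$ for $p>2$, this contradicts Lemma 2.

Thus $\limsup N_V(r)/(r\log^2r)\le c^*$. Because $N_V$ is nondecreasing, it is finite everywhere.

**Part 1, lower bound.** The measure $\mu_V$ has an atom at $0$ and an atom at some $e^{-L_0}\in(0,1]$. Fix $c\in(0,c^*)$, let $N=\lfloor cS\log^2S\rfloor$, and take $\ell$ from Lemma 6. Let $J(L)\in\mathbb R^N$ list the derivatives of orders $0,\dots,N-1$ of $p\mapsto pf(p,e^{-L})$ at $p=1/S$.

We claim that, for large $S$, the vector $J(L_0)$ is interior to the convex cone generated by $\{J(L):L\ge\ell\}$.

Suppose not. By separation, there is a nonzero functional $\Lambda F=\sum_{j<N}d_jF^{(j)}(1/S)$ such that $P(L)=\Lambda\big(pf(p,e^{-L})\big)$ satisfies
$$P(L)\ge0\ \text{ for }L\ge\ell,\qquad P(L_0)\le0.\tag{4}$$
The function $Q(u)=\Lambda(e^{-pu})$ is $e^{-u/S}$ times a nonzero polynomial of degree less than $N$. Scale $\Lambda$ so that Lemma 6 applies. Since $\Lambda(p)=-Q'(0)$, Lemma 5 gives
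$$P(L)=\sum_{j\ge1}\frac{(-1)^{j-1}}jQ(jL)+\int_0^\infty Q\,k_L\,du+e^{-L}Q'(0).\tag{5}$$
For $L=0$ the series equals $aQ(0)$.

Call a quantity *negligible* if it is $O(S^{-m})$ for every $m$, uniformly in $\Lambda$. Write $k=k_{L_0}$. By Lemma 5(ii), $|k|\le C\omega$ everywhere, and $k\ge u^{-5/4}\omega/C$ on $[\ell,\infty)$ for large $S$.

For $L\ge\ell$, the terms with $j\ge2$ in (5) total at most
$$\sum_{j\ge2}e^{-2\sqrt{ajL}}\le Ce^{-2.1\sqrt{aL}} .$$
Together with Lemmas 5(i) and 6(i)–(ii), this gives $|P(L)-Q(L)|\le CS^{13}e^{-2.1\sqrt{aL}}$. Therefore $\int_\ell^\infty|P-Q|\,k\,du$ is negligible.

Next take $L=L_0$ in (5). By Lemma 6(i) and the bound $|Q|\le1/\omega$, the series, the last term and $\int_0^\ell Qk\,du$ are all negligible. Since $P(L_0)\le0$, the integral $\int_\ell^\infty Qk\,du$ is bounded above by a negligible quantity.

Finally, (4) gives $|Q|\le Q+2|P-Q|$ on $[\ell,\infty)$. So $\int_\ell^\infty|Q|\,k\,du$ is negligible. This contradicts Lemma 6(iii) and proves the claim.

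By the claim, $J(L_0)=\sum_ic_iJ(L_i)$ for finitely many $L_i\geq\ell$, where all $c_i>0$ and the $J(L_i)$ span $\mathbb R^N$. The existence of such a positive, spanning representation survives small perturbations of the vectors. We may therefore replace the $j$th derivatives by $j!$ times the divided differences at $p_1,\dots,p_{j+1}$, where $1/S<p_1<\dots<p_N<1$ are close enough to $1/S$.

These divided differences are an invertible linear image of the values at $p_1,\dots,p_N$. Hence, for small $\epsilon>0$, there are positive numbers $c_i'$ with
$$\sum_ic_i'f(p_j,e^{-L_i})-f(p_j,e^{-L_0})=(-1)^j\epsilon,\qquad j=1,\dots,N.$$
Put
$$\nu=\sum_ic'_i\delta_{e^{-L_i}}-\delta_{e^{-L_0}}+c_0'\delta_0,$$
choosing the real number $c_0'$ so that $\int(1+\xi)\,d\nu=0$.

The negative part of $\nu$ lies on $\{0,e^{-L_0}\}$, where $\mu_V$ has atoms. So for small $\epsilon'>0$, the measure $\mu_V+\epsilon'\nu$ is nonnegative and equals $\mu_W$ for a symmetric B-DMC $W$. Since $f(p,0)=0$, equation (2) shows that the difference of the two curves has $N-1$ sign changes in $(0,r)$. Letting $c\uparrow c^*$ completes Part 1.

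**Part 2.** Suppose first that all outputs of $V$ are revealing. Since $f(p,\xi)>0$ for $p<1$ and $\xi>0$, equation (2) gives $N_V(r)=0$.

Suppose now that no output of $V$ is revealing. By (1) and (3), $\Theta'(0+)=-\nu(\{0\})\le0$. Concavity and Fact 1 then give, for normalized $\Theta$,
$$|\Theta(t)|\le Ct\quad\text{on }[0,\tau].\tag{6}$$
Put $v=-\frac12\log t$. Then
$$F(p):=2^{2-1/p}H(p)=\int_0^1\Psi(p,v)\,t^{-2}\Theta(t)\,dt,$$
where
$$\Psi(p,v)=e^{-v}(\cosh pv)^{1/p-2}=\exp\Big(-\int_0^v\big[1-(1-2p)\tanh pu\big]\,du\Big).$$
The last expression is smooth at $p=0$ as well.

For $p\in[0,1]$, the bracket is at least $p$, and it is at least $1/5$ when $pu\le1$. Treating $p\ge v^{-1/2}$ and $p<v^{-1/2}$ separately gives $\Psi\le e^{-\sqrt v/5}$ for $v\ge1$. All derivatives of $\tanh$ are bounded, so
$$|\partial_p^j\Psi(p,v)|\le C_j(1+v)^{2j}e^{-\sqrt v/5},\qquad 0\le p\le1.\tag{7}$$
By (6), the measure $t^{-2}|\Theta|\,dt$ is at most $C\,dv$ on $t\le\tau$. It has bounded mass elsewhere. Thus the normalized functions $F$ are bounded in every $C^j[0,1]$, and their defining integrals have uniformly small tails.

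Suppose that $F_n$ has at least $n$ zeros in $(0,1)$. Along the subsequence of Lemma 2, $F_n$ converges in every $C^j[0,1]$ to
$$F_\infty(p)=\int\Psi(p,v)\,t^{-2}\,d\sigma(t).$$
The measure $\sigma$ inherits (6). So $F_\infty$ is analytic on $(0,\infty)$, and it is nonzero for large $p$ by Lemma 2.

By compactness, there is a point $p_0\in[0,1]$ each of whose neighborhoods contains unboundedly many zeros of $F_n$ as $n$ varies. By Rolle's theorem, $F_\infty$ vanishes to infinite order at $p_0$. Analyticity forces $p_0=0$.

Now the Taylor expansion of $v+\log\Psi$ at $p=0$ is $pv^2/2+\sum_{j\ge2}p^j\pi_j(v^2)$, with polynomials $\pi_j$ of degree less than $j$. Hence $e^v\partial_p^j\Psi(0,v)$ is a polynomial in $v^2$ of degree exactly $j$. It follows that the measure $e^{-v}t^{-2}\sigma$, viewed on $v\in[0,\infty)$, has all even moments zero.

By (6), this measure has an exponentially decaying tail. Its cosine transform is therefore analytic in a strip, and so vanishes identically. Thus $\sigma=0$, contradicting Lemma 2. ∎

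### C. Interpretation of the Results

The following picture is informal and is not needed for the proof. For small $p$, each non-revealing output of $V$ contributes roughly a multiple of $2^{1/p}$. This is the Laplace transform of a density growing like $\omega$. An almost revealing output with log-likelihood ratio $L$ contributes roughly $e^{-pL}/p$. Many outputs of the second kind can thus imitate one of the first kind, as a quadrature rule imitates a density.

The imitation needs a very large mass, which must be taken from outputs that contribute nothing to $G$. Only revealing outputs can supply it, and this explains the dichotomy. The constant $c^*$ marks the number of matched conditions at which the quadrature nodes can no longer stay far from $L=0$.

## IV. Conclusions

Under uniform inputs, another $E_0$ curve can meet that of a fixed partially revealing B-DMC $(c^*+o(1))\,r\log^2r$ times in $(0,r]$, and no more. For every other fixed B-DMC the number is bounded. In particular, the single-crossing property of [3] fails without limit for a nontrivial BEC as $\rho$ grows, but only to a bounded extent for a given BSC. We do not know whether the double crossing found in [3] is already the maximum for a BSC.

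## Appendices

### Appendix I: Proof of Lemma 3

Let $\nu_1\ge0$ be the restriction of $\nu$ to $(0,\tau)$, and let $\nu_0=\nu-\nu_1$. Split $\Theta=\Theta_0+\Theta_1$ and $H=H_0+H_1$ accordingly. By (3) and Fact 1,
$$M:=\int\xi\,d\nu_1=\Theta(\tau)-\tau\Theta'(\tau-)\le C .$$
Since $0\le\Theta_1\le2M$, we have $\int|\Theta_0|\,dt\le C$. On $[0,\tau]$ the function $\Theta_0$ is a multiple of $t$, so $|\Theta_0|\le Ct$ there.

By Lemma 1, $H_1$ is CM, and so is the last term in
$$G=\big[(1-p)H_0-M\big]+\int(K-1)\,d\nu_1 .$$
These terms remain CM after multiplication by $p^{-5}$. It remains to treat $\Phi=p^{-5}H_0$ and $\Phi=p^{-5}[(1-p)H_0-M]$.

Let $0<x\le1$, $\operatorname{Re}p\ge x$ and $t=e^{-L}$. If $|p|L\le1$, then $\operatorname{Re}t^p\geq0$ and $|1+t^p|\ge1$. Otherwise $|1+t^p|\ge1-e^{-x/|p|}$. In both cases $|1+t^p|\ge x/(2|p|)$. Lemma 1 now gives
$$|\kappa(p,t)|\le4|p|^2x^{-2}2^{1/x}t^{x-2},\qquad |H_0(p)|\le C|p|^2x^{-3}2^{1/x}.$$
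So both functions $\Phi$ satisfy $|\Phi(p)|\le C|p|^{-2}x^{-4}2^{1/x}$.

By Fact 2, each is the Laplace transform of a real function $\varphi$ with $|\varphi(u)|\le Cx^{-5}e^{xu+a/x}$. Taking $x=\min(1,\sqrt{a/u})$ and using $b>a$, we get $|\varphi(u)|\le Ce^{2\sqrt{bu}}$. The lemma holds with $\epsilon=1/C$. ∎

### Appendix II: Proof of Lemma 4

Choose $\theta\in(0,1)$ such that $b'=b/\theta^3<c\pi^2/2$. The inequality $2\sqrt{bu}\le\theta^2xu+b/(\theta^2x)$ gives
$$\phi_b(\theta x)\le Ce^{b'/x},\qquad x>0.\tag{8}$$
Select $\lceil cS\log^2S\rceil$ points of agreement. Discard at most one from each interval $(\theta^{j+1},\theta^j]$, so that an even number remain in each. The remaining points $p_1<\dots<p_{2n}$ satisfy
$$p_{2i-1}>\theta p_{2i},\qquad 2n=(c+o(1))S\log^2S .$$

*Step 1: quadrature.* We use Krein's theorem on the lower principal representation [9, Chapter II]. Given a Chebyshev system of $2n$ continuous functions on $[0,1]$ and a finite positive measure of infinite support, there is a positive measure with $n$ atoms in $(0,1)$ that gives each function the same integral.

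Apply this to the functions $t^{p_j-p_1}$ and to the image of $e^{-p_1u+2\sqrt{bu}}du$ under $t=e^{-u}$. We obtain a function
$$\psi(p)=\sum_{i=1}^nc_ie^{-pu_i},\qquad c_i,u_i>0,$$
that agrees with $\phi_b$ at every $p_j$.

Every CM function $\chi$ with the same values at the $p_j$ satisfies the Markov–Krein inequality
$$(\chi(p)-\psi(p))\prod_j(p-p_j)\ge0,\qquad p>0.\tag{9}$$
To see this, fix $p\notin\{p_j\}$. By Descartes' rule, the number of real zeros of an exponential sum, counted with multiplicity, is at most the number of sign changes of its coefficients. In particular, we can choose numbers $d_j$ so that
$$g(u)=e^{-pu}-\sum_jd_je^{-p_ju}$$
has double zeros at $u_1,\dots,u_n$. The rule then shows that these exhaust the zeros of $g$ and that its $2n+1$ coefficients alternate. So $g$ has the constant sign of $\prod_j(p-p_j)$. Integrating $g$ against the representing measure of $\chi$ gives (9).

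With $\chi=\phi$, inequality (9) gives $\phi(p^*)\ge\psi(p^*)$. With $\chi=\phi_b$, it gives $\psi(x)\le\phi_b(x)$ unless $x\in(p_{2i-1},p_{2i})$ for some $i$. In that case,
$$\psi(x)\le\psi(p_{2i-1})=\phi_b(p_{2i-1})\le\phi_b(\theta x).$$
By (8), the function $D(s)=\phi_b(1/s)-\psi(1/s)$ therefore satisfies
$$|D(s)|\le C\exp\big(b'|s|^2/\operatorname{Re}s\big),\qquad\operatorname{Re}s>0.\tag{10}$$
It vanishes at the $2n$ points $s_j=1/p_j\in[1,S]$. It remains to show that $D(1/p^*)\to0$ uniformly.

*Step 2: a change of variable.* Let
$$w(s)=s\log(e+s),\qquad \Omega=\{s:\operatorname{Re}s>0,\ \operatorname{Re}w(s)>0\}.$$
For $s=\alpha+i\beta$ with $\alpha\geq0$, we have $|w|\ge|s|$ and
$$\operatorname{Re}w=\alpha\log|e+s|-\beta\arg(e+s),\qquad\operatorname{Im}w=\beta\log|e+s|+\alpha\arg(e+s).$$
So $w$ is real only for real $s$, where $w'>0$. Also, $\overline\Omega$ meets the imaginary axis only at $0$. At the nonreal points of $\Omega$,
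$$\frac{|s|^2}\alpha\le\alpha+\frac{\beta\log|e+s|}{\arg(e+s)} .\tag{11}$$

Since $\beta/\arg(e+s)\le|e+s|$, the quantity $|s|^2/\alpha$ is bounded on bounded subsets of $\Omega$. As $|s|\to\infty$ in $\Omega$, it is at most $(2/\pi+o(1))|w|$. Indeed, for any fixed small $\eta>0$, it is $O(|s|)=o(|w|)$ in the sector $|\arg s|\le\pi/2-\eta$. Outside that sector, (11) applies with $|\arg(e+s)|\ge\pi/2-2\eta$.

Fix $\gamma$ with $2b'/\pi<\gamma<c\pi$. Then (10) gives
$$\log|D(s)|\le C+\gamma|w(s)|\quad\text{on }\Omega.\tag{12}$$

*Step 3: using the zeros.* Let $T=w(S)\log S$ and $w_j=w(s_j)$. On the half-disc $\{|w|<T,\ \operatorname{Re}w>0\}$, define
$$B(w)=\prod_j\frac{(w_j-w)(T^2+w_jw)}{(w_j+w)(T^2-w_jw)},\qquad U(w)=\frac{2\gamma}\pi\operatorname{Re}\Big(w\log\frac Tw\Big)+2\gamma\operatorname{Re}w .$$
The function $B$ has modulus one on the boundary, and its only zeros inside are simple zeros at the $w_j$. The function $U$ is harmonic. Also $U\ge\gamma|w|$, because
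$$\tfrac2\pi\vartheta\sin\vartheta\ge(1-\cos\vartheta)^2\ge1-2\cos\vartheta,\qquad|\vartheta|\le\pi/2 .$$

The function $\log|D(s)/B(w(s))|-U(w(s))$ is subharmonic on the bounded open set $\Omega\cap\{|w|<T\}$. By (12), its upper limit at each boundary point is at most $C$. Hence it is at most $C$ throughout.

At $w^*=w(1/p^*)$, which is positive and smaller than every $w_j$,
$$\log B(w^*)=-2\sum_j\Big(\operatorname{artanh}\frac{w^*}{w_j}-\operatorname{artanh}\frac{w^*w_j}{T^2}\Big)\le-2w^*\,\frac{2n}{w(S)}\Big(1-\frac1{\log^2S}\Big).$$
Since $w(S)\sim S\log S$ and $\log T\sim\log S$, we conclude that
$$\log|D(1/p^*)|\le2w^*\big(\gamma/\pi-c+o(1)\big)\log S\longrightarrow-\infty.\qquad\blacksquare$$

### Appendix III: Proof of Lemma 5

Let $\lambda=\log(1+e^{-pL})$ and $z=\lambda/p$, so that $K=e^z$. Then
$$p(K-1)=\lambda+\frac{\lambda^2}{2p}+\Phi,\qquad\Phi=p\big(e^z-1-z-z^2/2\big).$$
Taylor's formula gives
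$$|\Phi|\le|\lambda|^3|p|^{-2}\max(1,|K|).\tag{13}$$
For $L=0$ we have $\lambda=a$. For $L>0$ and $\operatorname{Re}p\ge x$,
$$|\lambda|\le-\log(1-e^{-xL})\le(e^{xL}-1)^{-1}.\tag{14}$$
By Fact 2, $\Phi$ is the Laplace transform of a function $\varphi$.

The term $\lambda^2/(2p)$ is the transform of the constant $a^2/2$ if $L=0$. If $L>0$, it is the transform of
$$\frac12\sum_{i,j\ge1,\ i+j\le u/L}\frac{(-1)^{i+j}}{ij},$$
which vanishes for $u<2L$ and has modulus at most $(u/L)^2$. This part of $k_L$ satisfies the bound in (i) and does not affect (ii). So it suffices to study $\varphi$.

*Proof of (i).* Fact 2, Lemma 1, (13) and (14) give
$$|\varphi(u)|\le x^{-1}(e^{xL}-1)^{-3}\exp\Big(xu+\frac{\log(1+e^{-xL})}x\Big).$$
Letting $x\to\infty$ shows that $\varphi(u)=0$ for $u<3L$. So assume $u\ge2L\ge2$, and put $x_0=\sqrt{a/u}$.

If $x_0L\le16$, take $x=x_0$. There is an absolute $c_1>0$ with $\log(1+e^{-y})\le a-c_1y$ on $[0,16]$. The exponent is then at most $2\sqrt{au}-c_1L$.

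If $x_0L>16$, take $x=x_0/4$. The exponent is then at most
$$\Big(\frac14+\frac{4e^{-4}}a\Big)\sqrt{au}\le\frac12\sqrt{au}\le2\sqrt{au}-\frac32\sqrt{2aL}.$$

In both cases the exponent is at most $2\sqrt{au}-2.1\sqrt{aL}+C$, and the prefactor is at most $x^{-4}\le Cu^2$.

*Proof of (ii).* Use the inversion integral on the line $p=x+iy$ with $x=\sqrt{a/u}$. Fix $\eta>0$ so small that $z=a/p-L/2+O(|p|)$ for $|p|\le2\eta$.

For $|y|\ge\eta$ we have $|\lambda|\le\log(C/x)$, and hence $|K|\le(C/x)^{1/\eta}$. By (13), this range contributes at most $u^{C}e^{\sqrt{au}}$. The same bound holds for the term $p(1+z+z^2/2)$ on $|y|\le\eta$. What remains is
$$\frac{e^{-L/2}}{2\pi}\int_{-\eta}^{\eta}p\,\big(1+O(|p|)\big)\,e^{pu+a/p}\,dy .$$
With $y=x\zeta$, the exponent is $\sqrt{au}\,\big(2-\zeta^2/(1+i\zeta)\big)$. The range $|\zeta|\ge1$ contributes $O(e^{1.5\sqrt{au}})$. On $|\zeta|\le1$, rescale $\zeta$ by $(au)^{-1/4}$ and apply dominated convergence. This gives
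$$\varphi(u)\sim\frac{e^{-L/2}}{2\sqrt\pi}\,\frac au\,(au)^{-1/4}\,\omega(u).\qquad\blacksquare$$

### Appendix IV: Proof of Lemma 6

Since $c<2a/\pi^2$, we can choose $\delta\in(0,1)$ with
$$\sqrt{2c}<(2-\delta)\sqrt a/\pi .$$
Let $N=\lfloor cS\log^2S\rfloor$ and $m=2cS^2\log^2S$. For large $S$ we have $N\le S^2$.

*Proof of (i).* For the complement of $[\ell,m]$ in the Riemann sphere, the harmonic measure at $0$ has density
$$h(u)=\frac{\sqrt{\ell m}}{\pi u\sqrt{(u-\ell)(m-u)}}.$$
The Green function with pole at infinity takes the value $2\operatorname{artanh}\sqrt{\ell/m}$ at $0$. Apply the maximum principle to $\log|q(z+\cdot)|$ minus $N$ times this Green function. It gives
$$\log|q(z)|\le2N\operatorname{artanh}\sqrt{\ell/m}+\int_\ell^m\log|q(z+u)|\,h(u)\,du .$$

For $z\in[0,\ell]$, the normalization of $Q$ gives $\log|q(z+u)|\le1+u/S-2\sqrt{au}$. Moreover,
$$\int_\ell^m u\,h\,du=\sqrt{\ell m},\qquad\int_\ell^m\sqrt u\,h\,du\ge\frac{\sqrt\ell}\pi\log\frac m\ell,$$
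where the inequality uses $(u-\ell)(m-u)\le um$. Therefore
$$\log|q(z)|\le1+2\sqrt\ell\,\log S\,\Big(\sqrt{2c}-\frac{(2-\delta)\sqrt a}\pi+o(1)\Big)\le-3\sqrt\ell$$
for large $S$. Since $\omega\le e^{2\sqrt\ell}$ on $[0,\ell]$, the first bound follows.

Markov's inequality [13] states that $\max|q'|\le2N^2\max|q|$ on any interval of length one. It gives $|Q'(0)|\le(2N^2+1)e^{-3\sqrt\ell}\le e^{-\sqrt\ell}$.

*Proof of (ii).* We have just shown that $|q|\le1$ on $[0,1]$. Chebyshev's growth inequality [13] then gives $|q(u)|\le(4u)^N$ for $u\ge1$. Thus
$$|Q(u)|\,\omega(u)\le e^{-u/(2S)}\qquad\text{for }u\ge S^4 .\tag{15}$$
Together with $|Q|\omega\le1$ on $[0,S^4]$, this proves (ii).

*Proof of (iii).* By (i) and (15), the maximum of $|Q|\omega$ is attained at some $u^*\in(\ell,S^4)$. For large $S$, the weight $e^{-u/S}\omega(u)$ varies by a factor of at most $2$ on $[u^*,u^*+1]$. So $|q|\le2|q(u^*)|$ there, and Markov's inequality gives $|q'|\le4N^2|q(u^*)|$.

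It follows that $|Q|\omega\ge1/4$ on $[u^*,u^*+1/(8N^2)]$. The integral in (iii) is therefore at least $(S^4+1)^{-5/4}/(32N^2)\ge S^{-10}$. ∎
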